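# Exact Camera Location Recovery by Least Unsquared Deviations in Every Dimension and Past the Breakdown Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many cameras the Least Unsquared Deviations (LUD) program recovers exactly when an adversary corrupts a fraction $q$ of the directions at each camera. The locations are Gaussian, the dimension $d$ may grow arbitrarily with the number $n$ of cameras, and the average degree may be as small as $a\log n$ for any $a>1$. For small $q$, LUD recovers all but a fraction $e^{-\Theta(1/q^2)}$ of the cameras in $\mathbb R^3$. In every dimension it recovers all but a fraction $q^{4-o(1)}$, and the exponent 4 is optimal. In particular, the threshold for recovering all cameras has order $\sqrt{d/\log n}$ in low dimension and falls to $n^{-1/4+o(1)}$ when $d\gg\log n$. This strengthens a theorem of Lerman, Shi and Zhang and settles the case of growing dimension, which they left open.

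## 1 Introduction

Structure from Motion reconstructs a scene from images whose camera poses are unknown. Once the orientations have been estimated, a pair of overlapping images gives the direction from one camera to the other, but not their distance. Some of these directions are grossly wrong, and the locations must be inferred in spite of them. We study this task in the model of Hand, Lee and Voroninski (HLV) [4], allowing any dimension $d\ge2$.

**The HLV model:** The locations $t_1^*,\dots,t_n^*$ are independent $N(0,I_d)$ vectors, and $G([n],E)$ is an independent Erdős–Rényi graph with edge probability $p$. An adversary who sees both splits $E$ into good edges $E_g$ and bad edges $E_b$. A good edge carries the direction $\gamma_{ij}=\gamma_{ij}^*=(t_i^*-t_j^*)/\|t_i^*-t_j^*\|$. A bad edge carries any unit vector $\gamma_{ij}=-\gamma_{ji}$. The maximal degree of $E_b$ is denoted by $n\epsilon_b$, so $q=\epsilon_b/p$ measures the corrupted fraction at a camera.

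**The recovery problem:** The LUD program of Özyeşil and Singer [10] is
$$\min_{y_i,\ \alpha_{ij}}\ \sum_{ij\in E}\|y_i-y_j-\alpha_{ij}\gamma_{ij}\|\quad\text{subject to}\quad \alpha_{ij}\ge1,\quad \sum_iy_i=0.\tag{1}$$
A solution *misplaces $m$ cameras* if $m$ is the least number of indices at which it differs from a configuration $(\lambda t_i^*+\xi)_i$ with $\lambda>0$. It is *exact* if $m=0$. We ask how large the adversary can make $m$.

### 1.1 Previous Works

Hand, Lee and Voroninski [4] proved that their ShapeFit program is exact in $\mathbb R^3$ when $\epsilon_b=O(p^5/\log^3n)$. For $d\ge C\log n$ and $p=\Omega(n^{-1/4})$, Theorem 1 of their arXiv version allows $\epsilon_b$ of order $p^4$.

The work closest to ours is that of Lerman, Shi and Zhang [8]. Their Theorem 1 shows that LUD is exact in $\mathbb R^3$, with probability at least $1-n^{-4}$, if
$$p\ge Cn^{-1/3}\log^{1/3}n\quad\text{and}\quad\epsilon_b\le c\,p^{7/3}/\log^{9/2}n.\tag{2}$$
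They remark that the result extends to any fixed dimension, and they leave open what happens when $d$ and $n$ grow together.

Later guarantees concern methods based on triangles. Building on [11], Li, Shi and Lerman [9] separate good from bad edges in $\mathbb R^3$ for $p=\Omega(n^{-1/2}\log^{1/2}n)$ and $\epsilon_b=O(p/\sqrt{\log n})$. They state these rates for independently corrupted edges, and we know of no better published ones. Chen, Wang and Shi [2] repair the directions themselves, using point correspondences as additional input.

### 1.2 This Work

Let $H(x)=-x-\log(1-x)$. Given $d$ and $h>0$, define $z\in(0,1)$ and $J=J(d,h)$ by
$$\tfrac d2H(z)=h,\qquad J=\tfrac d2H(z/2).\tag{3}$$
Our main theorem locates the corruption level at which LUD loses a fraction $e^{-h}$ of the cameras.

**Theorem 1.** *Fix $a>1$ and $\tau\in(0,1)$. There are constants $c_0,C_0,h_0>0$, depending only on $a$ and $\tau$, such that for any sequences $d\ge2$, $p\ge a\log n/n$ and $h\in[h_0,\log n]$, the following hold with probability tending to 1.*

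*(i) For every corruption with*
$$\epsilon_b\le c_0\,p\,\min\big\{\sqrt{d/h},\ e^{-(1+\tau)J}\big\},$$
*every solution of LUD misplaces fewer than $ne^{-h}$ cameras.*

*(ii) There is a corruption with*
$$n\epsilon_b\le\Big\lceil C_0\,np\,\min\big\{\sqrt{d/h},\ e^{-(1-\tau)J}\big\}\Big\rceil$$
*for which every solution of LUD misplaces at least $ne^{-h}$ cameras.*

We always have $J\le\min\{h/4,\ dH(1/2)/2\}$, where $H(1/2)/2\approx0.0966$. The first bound is asymptotically attained as $d/h\to\infty$, and the second as $d/h\to0$. This gives three consequences.

First, $h=\log n$ corresponds to exact recovery of all cameras. Up to rounding $n\epsilon_b$ to an integer, the threshold is as follows, with (3) covering the intermediate ranges.

| Dimension | Threshold for $q=\epsilon_b/p$ |
|---|---|
| $2\le d\le5\log\log n$ | $\Theta\big(\sqrt{d/\log n}\big)$ |
| $6\log\log n\le d=o(\log n)$ | $(\sqrt e/2)^{(1/2+o(1))d}$ |
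| $d/\log n\to\infty$ | $n^{-1/4+o(1)}$ |

Thus on dense graphs in high dimension LUD is polynomially less robust than ShapeFit. The assumption $a>1$ cannot be lowered, since for $a<1$ the graph has isolated vertices.

Second, LUD remains exact on most cameras far above this threshold, even for constant $q$. For $d=3$ and $q$ below a constant, it misplaces fewer than $ne^{-c/q^2}$ cameras. It can be forced to misplace $ne^{-C/q^2}$ whenever this number is at least 1.

Third, uniformly in $d$ and for $q$ below a constant, LUD misplaces at most $n(q/c_0)^{4/(1+\tau)}$ cameras. By part (ii), the number 4 cannot be increased.

In fixed dimension we also find the leading constant of the threshold, including its dependence on the degree near connectivity. Let $R$ be the norm of a standard Gaussian vector in $\mathbb R^{d-1}$. With the convention $\infty\cdot0=0$, put
$$\Lambda(s)=\sup_{\theta\ge0}\big(1-\mathbb Ee^{-\theta R}-\theta s\big),\qquad \kappa_\beta=\inf\Big\{\frac s{\sqrt{2x}}:\ s,x>0,\ x+a\Lambda(s)<1+\beta\Big\}.$$
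The function $\Lambda$ is continuous and nonincreasing, tends to 1 as $s\downarrow0$, and vanishes exactly for $s\ge\mathbb ER$. Hence $0<\kappa_\beta<\infty$ when $a>1+\beta$.

**Theorem 2.** *Fix $d\ge2$ and $\tau\in(0,1)$, and suppose $np/\log n\to a\in(1,\infty]$.*

*(i) If $0\le\beta<a-1$, then with probability $1-o(n^{-\beta})$ every solution of LUD is exact for every corruption with $\epsilon_b\le(1-\tau)\kappa_\beta\,p/\sqrt{\log n}$.*

*(ii) With probability tending to 1, there is a corruption with $\epsilon_b\le(1+\tau)\kappa_0\,p/\sqrt{\log n}$ for which no solution is exact.*

For $d=3$ and $a=\infty$ we have $\kappa_\beta=\frac12\sqrt{\pi/(1+\beta)}$. The conclusion of [8], with the same probability, therefore holds when (2) is relaxed to $p\gg\log n/n$ and $\epsilon_b\le0.39\,p/\sqrt{\log n}$.

## 2 Proof of Theorem 1

We reduce Theorem 1 to two deterministic results (Theorems 3 and 4) and two probabilistic ones (Theorems 5 and 6). They are proved in Sections 3–6. Section 7 proves Theorem 2, and the appendices contain the routine estimates.

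Put $D=np$ and $\ell=\log n$, and let $k$ be an upper bound on the degrees of $E_b$. We rescale the locations to $t_i=t_i^*/\sqrt d$, which leaves the directions unchanged, and set
$$\omega_i=1+\|t_i\|,\qquad w_i=D/\omega_i.$$
For a family of vectors $u$, write $u_{ij}=u_i-u_j$. The *length* of an edge is $\|t_{ij}\|$, and $S(r)$ is the total length of the edges of length at most $r$. The projection onto $v^\perp$ is $P_{v^\perp}$, and $P_{ij}=P_{t_{ij}^\perp}$. The neighbors of $i$ form the set $N(i)$, and the edges inside $V$ form $E(V)$. A family $(\lambda t_i+\xi)_i$ with $\lambda\in\mathbb R$ is called *trivial*.

We assume that $n$ is large and that $D/\ell$ is bounded below by a constant exceeding $1+\beta$. "W.h.p." means with probability $1-o(n^{-\beta})$, and $\beta=0$ except when proving Theorem 2(i). Constants $c,C>0$ may depend on $a,\beta,\tau$. They never depend on $p$ or $h$, and they depend on $d$ only in Section 7. Finally, $\sigma=\tau/100$.

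### 2.1 Reformulation of the Problem

As in [8], minimizing over the $\alpha_{ij}$ turns (1) into the minimization of
$$F(y)=\sum_{ij\in E}f_{ij}(y_{ij}),\qquad f_{ij}(x)=\operatorname{dist}\big(x,\{\alpha\gamma_{ij}:\alpha\ge1\}\big).$$
Since $F$ is translation invariant, we drop the centering constraint. A minimizer exists because the residuals in (1) range over a polyhedron. Each $f_{ij}$ is convex and 1-Lipschitz. On a good edge,
$$f_{ij}(x)\ge\|P_{ij}x\|,\qquad f_{ij}(\lambda t_{ij})=(1-\lambda\|t_{ij}\|)_+.\tag{4}$$

### 2.2 Exact Recovery under the Local Dominance Condition

The following condition localizes the good-long-dominance condition of [8] to a set of cameras. Fix $V\subseteq[n]$ and $r>0$. Let $E_{gl}$ consist of the good edges of $E(V)$ that are longer than $r$. Put $m_i=|N(i)\setminus V|$ and
$$Q(u)=\sum_{ij\in E(V)\setminus E_{gl}}\|u_{ij}\|+\sum_{i\in V}m_i\|u_i\|.$$

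**Definition 2.1 (Local Dominance Condition).** The pair $(V,r)$ satisfies this condition if:

- **(D1)** The total length of the edges of $E(V)$ of length at most $r$ exceeds $\sum_{i\in V}(2k+m_i)\|t_i\|$.
- **(D2)** Every element of $(\mathbb R^d)^V$ is the sum of a trivial family and a family $u$ such that either $u=0$ or $\sum_{ij\in E_{gl}}\|P_{ij}u_{ij}\|>Q(u)$.

**Theorem 3.** *Under the local dominance condition, every solution of LUD agrees on $V$ with $(\lambda t_i+\xi)_i$ for some $\lambda\ge1/r$ and $\xi\in\mathbb R^d$.*

### 2.3 Rigidity under the Stiffness Condition

We verify (D2) through an inequality that does not involve the corruption.

**Definition 2.2 (Stiffness Condition).** The graph and the locations satisfy this condition with constants $c_1,C_1$ if:

- **(S1)** Every $i$ has $|N(i)|\ge c_1D$ and $\sum_{j\in N(i)}\omega_j\le C_1D$.
- **(S2)** The adjacency matrix $A$ obeys $\|A-p\mathbf 1\mathbf 1^T\|\le C_1\sqrt D$. Also $|E(T)|\le C_1|T|$ whenever $|T|\le n/D^2$.
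- **(S3)** Every nonempty $T\subseteq[n]$ has $\sum_{i\in T}\omega_i\le C_1|T|\sqrt{\log(en/|T|)}$.
- **(S4)** For all $i$ and $v\in\mathbb R^d$, $\sum_{j\in N(i)}\|P_{ij}v\|\ge c_1w_i\|v\|$.
- **(S5)** If $|U|\ge0.9n$, the empirical covariance $\Sigma_U$ of $(t_i)_{i\in U}$ obeys $\operatorname{tr}\Sigma_U-\|\Sigma_U\|\ge c_1$.

In particular, all degrees are at most $C_1D$ and $\sum_i\omega_i\le C_1n$. For $u\in(\mathbb R^d)^V$ define
$$\mathcal E(u)=\sum_{ij\in E(V)}\|P_{ij}u_{ij}\|,\qquad\|u\|_w=\sum_{i\in V}w_i\|u_i\|.$$

**Theorem 4.** *Assume the stiffness condition. Suppose that $|V|\ge0.95n$ and $m_i\le c_1w_i/2$ for all $i\in V$. Then every element of $(\mathbb R^d)^V$ is the sum of a trivial family and a family $u$ with*
$$\|u\|_w\le C_2\,\mathcal E(u),$$
*where $C_2$ depends only on $c_1$ and $C_1$.*

### 2.4 Conclusion of Theorem 1

Appendix B shows that the stiffness condition holds w.h.p., with constants independent of $d$. We work on this event. The next theorem supplies a cutoff $r$ for which the short edges have large total length but are rare at each camera whose norm is not too small.

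**Theorem 5.** *For every $\varepsilon>0$ there are $c_2,h_0>0$ such that for $h\in[h_0,\ell]$ some deterministic $r\in(0,2]$ has the following properties w.h.p. We have $S(r)\ge c_2nDe^{-(1+\tau)J}$, and every $i$ with $\|t_i\|^2\ge1-(1+\sigma)z$ lies on at most $\varepsilon w_i$ edges of length at most $r$.*

The two terms in Theorem 1(ii) come from two different corruptions.

**Theorem 6.** *There are constants $C_3,Z,h_0\ge1$ such that for $h\in[h_0,\ell]$, w.h.p. the adversary can force every solution to misplace at least $ne^{-h}$ cameras*

*(a) with $k\le C_3D\sqrt{d/h}$, if $h\ge Zd$;*

*(b) with $k\le\lceil C_3De^{-(1-\tau)J}\rceil$, if $d\ge Z$.*

*Proof of Theorem 1(i).* Let $\varepsilon=\min\{c_1/2,\,1/(7C_2)\}$ and take $r$ from Theorem 5. Put $L=1+2\sqrt{h/d}$ and
$$V=\{i:\ 1-(1+\sigma)z\le\|t_i\|^2\le L^2\}.$$
By (A.1), (A.3) and (A.5), for large $h_0$,
$$\Pr(i\notin V)\le e^{-2h}+e^{-(1+\sigma)^2h}\le e^{-(1+\sigma)h-1}.$$
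The binomial bound (A.8) gives
$$\Pr(n-|V|\ge ne^{-h})\le\exp(-\sigma hne^{-h})\le n^{-\sigma}.$$
By Theorem 3, it remains to check the local dominance condition.

On $V$ we have $\omega_i\le2+\sqrt{2h}$, while $\Pr(j\notin V)\le e^{-h}$. For large $h_0$, Lemma A.1 thus gives $m_i\le\varepsilon w_i$ on $V$. Also $k\le c_0D\min\{\sqrt{d/h},1\}\le4c_0w_i$ on $V$. If $c_0\le\varepsilon/4$, the family $u$ of Theorem 4 satisfies
$$Q(u)\le3\varepsilon\|u\|_w\le\tfrac37\mathcal E(u),\qquad\sum_{ij\in E_{gl}}\|P_{ij}u_{ij}\|\ge\mathcal E(u)-Q(u)\ge\tfrac47\mathcal E(u).$$
Since $\mathcal E(u)>0$ unless $u=0$, this proves (D2).

At most $C_1nDe^{-h}$ edges meet the complement of $V$. Hence (D1) follows from
$$S(r)>2C_1nk+(2+L)C_1nDe^{-h}.$$
The first term is at most $S(r)/2$ if $c_0\le c_2/(4C_1)$. The second is less than $S(r)/2$ for large $h_0$, because $(1+\tau)J\le h/2$. ∎

*Proof of Theorem 1(ii).* Take $h_0\ge Z^2$. If both parts of Theorem 6 apply, use the one with the smaller $k$. If (a) does not apply, then $d\ge Z$, so (b) applies, and $e^{-(1-\tau)J}\le1\le\sqrt Z\sqrt{d/h}$. If (b) does not apply, then $h\ge Zd$, so (a) applies, and $\sqrt{d/h}\le1\le e^Ze^{-(1-\tau)J}$. Thus $C_0=C_3e^Z$ works in all cases. ∎

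### 2.5 Novelties of This Paper

The comparison of rotational motion on good edges with motion on bad edges comes from [4]. Treating short edges as bad ones, and bounding the scale by differentiating $F$ along dilations, come from [8]. The following ingredients are new relative to those papers.

**Recovery on a subset:** Theorem 3 freezes the cameras outside $V$ at their estimated positions. It needs no information on their errors and no uniqueness of the optimal scale.

**Dimension-free rigidity without triangles:** Theorem 4 treats concentrated perturbations by level sets. It treats bounded ones by comparing a quartic kernel on $G$ and on the complete graph. The comparison uses factorization norms, as in work on matrix completion from expanders [5].

**Two mechanisms of failure:** A camera of large norm sees its neighbors in nearly one direction, so a few bad edges can pull it inward. In high dimension, a camera of small norm has almost only short edges, and its own *good* edges push it outward. The second mechanism produces $J$.

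## 3 Proof of Theorem 3

Let $\hat y$ minimize $F$. Write $\hat y_i=\lambda t_i+\xi+u_i$ on $V$, with $u$ as in (D2). Let $y^s$ equal $st_i+\xi$ on $V$ and $\hat y_i$ elsewhere, and put
$$\psi(s)=\sum_{ij\in E\setminus E_{gl}}f_{ij}(y^s_{ij}).$$

Consider $s\le1/r$. By (4), a good edge of $E(V)\setminus E_{gl}$ contributes slope $-\|t_{ij}\|$. A bad edge of $E(V)$ contributes slope at most $\|t_{ij}\|$, and these edges have total length at most $k\sum_{i\in V}\|t_i\|$. An edge from $i\in V$ to the complement contributes at most $\|t_i\|$. By (D1), $\psi$ is therefore strictly decreasing on $(-\infty,1/r]$.

Let $\lambda'=\max\{\lambda,1/r\}$, so that $F(y^{\lambda'})=\psi(\lambda')$. Using (4) on $E_{gl}$ and the Lipschitz property elsewhere,
$$0\ge F(\hat y)-F(y^{\lambda'})\ge\Big[\sum_{ij\in E_{gl}}\|P_{ij}u_{ij}\|-Q(u)\Big]+\big[\psi(\lambda)-\psi(\lambda')\big].$$
Both brackets are nonnegative, so both vanish. Hence $u=0$ and $\lambda\ge1/r$. ∎

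## 4 Proof of Theorem 4

### 4.1 Preliminaries

We assume the hypotheses of Theorem 4. Constants in this section depend only on $c_1$ and $C_1$ unless indicated.

**Lemma 4.1.** *There is a constant $\delta\in(0,0.05]$ such that $\mathcal E(u)\ge\frac{c_1}4\|u\|_w$ whenever $u$ has at most $\delta n$ nonzero entries.*

*Proof.* The reverse triangle inequality gives
$$\|P_{ij}u_{ij}\|\ge\|P_{ij}u_i\|+\|P_{ij}u_j\|-2\min\{\|u_i\|,\|u_j\|\}.$$
Sum over $E(V)$, using (S4) and $m_i\le c_1w_i/2$. With $T_s=\{i\in V:\|u_i\|>s\}$ and $w(T)=\sum_{i\in T}w_i$, we obtain
$$\mathcal E(u)\ge\int_0^\infty\Big(\frac{c_1}2w(T_s)-2|E(T_s)|\Big)ds.$$
Since $\|u\|_w=\int_0^\infty w(T_s)\,ds$, it suffices to show that $|E(T)|/w(T)\le c_1/8$ when $0<|T|=xn\le\delta n$.

By Cauchy–Schwarz and (S3),
$$w(T)\ge\frac{D|T|}{C_1\sqrt{\log(e/x)}}.$$
If $x\le D^{-2}$, then (S2) bounds the ratio by $C\sqrt{\log(en)}/D=o(1)$. If $x>D^{-2}$, the spectral bound gives $2|E(T)|\le(xD+C_1\sqrt D)|T|$. The ratio is then at most
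$$C\delta\sqrt{\log(e/\delta)}+C\sqrt{\log(eD^2)/D},$$
which is below $c_1/8$ for small $\delta$ and large $n$. ∎

**Lemma 4.2.** *Let $U\subseteq V$ with $|U|\ge0.9n$, and suppose $\|t_i\|,\|u_i\|\le L$ on $U$. Then some trivial family $g$ satisfies*
$$\sum_{i\in U}\|u_i-g_i\|^2\le C(L)\big(\mathcal E(u)/D+n/\sqrt D\big).$$

*Proof.* For $i,j\in U$ let
$$M_{ij}=\|t_{ij}\|^2\|u_{ij}\|^2-\langle t_{ij},u_{ij}\rangle^2.$$
For $i\ne j$ this equals $\|t_{ij}\|^2\|P_{ij}u_{ij}\|^2$, so $\sum_{i,j\in U}A_{ij}M_{ij}\le16L^3\mathcal E(u)$.

Say that a matrix has factorization norm at most $\nu$ if its entries can be written as $\langle\phi_i,\phi_j'\rangle$ with $\|\phi_i\|^2,\|\phi'_j\|^2\le\nu$. Direct sums show that this norm is subadditive. Tensor products show that it is submultiplicative under entrywise products. Expanding into four terms, each of the matrices $\|t_{ij}\|^2$, $\|u_{ij}\|^2$ and $\langle t_{ij},u_{ij}\rangle$ has norm at most $4L^2$. Hence $M$ has norm at most $32L^4$, and
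$$\Big|\sum_{i,j\in U}(A_{ij}-p)M_{ij}\Big|\le32L^4n\,\|A-p\mathbf 1\mathbf 1^T\|.$$
By (S2),
$$p\sum_{i,j\in U}M_{ij}\le C(L)\big(\mathcal E(u)+n\sqrt D\big).\tag{5}$$

Let $g$ be the least squares trivial approximation of $u$ on $U$. Subtracting it does not change $M$. For a uniformly random $i\in U$, put $x=t_i-\bar t_U$ and $v=u_i-g_i$, where $\bar t_U$ is the mean over $U$. Then $\mathbb Ex=\mathbb Ev=0$ and $\mathbb E\langle x,v\rangle=0$. Let $(x',v')$ be an independent copy and let $B=\mathbb E\,xv^T$. Expansion gives
$$\mathbb E\|x-x'\|^2\|v-v'\|^2=2\mathbb E\|x\|^2\|v\|^2+2\operatorname{tr}\Sigma_U\,\mathbb E\|v\|^2+4\|B\|_F^2,$$
$$\mathbb E\langle x-x',v-v'\rangle^2=2\mathbb E\langle x,v\rangle^2+2\mathbb E\,v^T\Sigma_Uv+2\operatorname{tr}(B^2).$$
Since $\operatorname{tr}(B^2)\le\|B\|_F^2$, subtraction and (S5) yield
$$|U|^{-2}\sum_{i,j\in U}M_{ij}\ge2(\operatorname{tr}\Sigma_U-\|\Sigma_U\|)\,\mathbb E\|v\|^2\ge2c_1\mathbb E\|v\|^2.$$
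Together with (5), this proves the lemma. ∎

### 4.2 Details of Proof

Among the families that differ from the given one by a trivial family, choose $u$ with least $\|u\|_w$. We may assume $u\ne0$ and, by homogeneity, $\|u\|_w=nD$. Put $\eta=\mathcal E(u)/(nD)$. We must bound $\eta$ from below.

We have $\sum_{i\in V}\|u_i\|/\omega_i=n$ and $\sum_i\omega_i\le C_1n$. By Markov's inequality, the set
$$U=\{i\in V:\ \omega_i\le2C_1/\delta,\ \ \|u_i\|\le2\omega_i/\delta\}$$
omits at most $\delta n$ elements of $V$. Apply Lemma 4.2 with $L=4C_1/\delta^2$. Write $u-g=u'+u''$, with $u'$ supported on $U$ and $u''$ on $V\setminus U$. By (S1) and Cauchy–Schwarz,
$$\|u'\|_w+\mathcal E(u')\le CD\sum_i\|u'_i\|\le CnD\sqrt{\eta+D^{-1/2}}.$$
Lemma 4.1 gives $\|u''\|_w\le C\mathcal E(u'')\le C(\mathcal E(u)+\mathcal E(u'))$. The minimality of $u$ now implies
$$1\le\frac{\|u-g\|_w}{nD}\le C\Big(\eta+\sqrt{\eta+D^{-1/2}}\Big).$$
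As $D\to\infty$, this bounds $\eta$ below by a positive constant. ∎

## 5 Proof of Theorem 5

Let $t\sim N(0,I_d/d)$. For $r\le2$ put
$$\pi(y)=\Pr(\|t-y\|\le r),\qquad\mu(r)=\mathbb E\big[\|t_{12}\|\mathbf 1_{\{\|t_{12}\|\le r\}}\big].$$
Take $M$ from Lemma A.1 for the given $\varepsilon$. By (A.1), $\pi(y)\le\exp(-(\|y\|-3)_+^2)$. Consequently there is $\pi_0\in(0,1)$, depending only on $M$, such that $\pi(y)\le\pi_0$ implies $\pi(y)\le e^{-M(1+\|y\|)}$.

Note that $e^{-(1+\tau)J}\ge n^{-1/2}$. By Lemmas A.1 and A.2, it thus suffices to find $r$ such that
$$\mu(r)\ge c\,e^{-(1+\tau)J}\qquad\text{and}\qquad\pi(y)\le\pi_0\ \text{ whenever }\|y\|^2\ge1-(1+\sigma)z.\tag{6}$$
Here $c$ may depend on $\varepsilon$. Let $d_0$ be large in terms of $\pi_0$ and $\sigma$, and let $h_0\ge d_0$.

**Case 1: $d<d_0$.** Take $r=\pi_0/3$. Then $\pi(y)\le\pi_0$ for all $y$ by (A.2). Only finitely many dimensions occur, so $\mu(r)$ is bounded below by a positive constant.

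**Case 2: $d\ge d_0$.** Now $dz^2\ge d_0/4$ by (A.7). Take $r^2=2-(1+2\sigma)z$. The variable $\|t-y\|^2$ has mean $1+\|y\|^2$ and variance $(2+4\|y\|^2)/d$. For $y$ as in (6), the gap $\Delta=1+\|y\|^2-r^2$ is at least $\sigma z$ and at least $\|y\|^2-1$. Chebyshev's inequality gives
$$\pi(y)\le\frac{6+4\Delta}{d\Delta^2}\le\frac{10}{\sigma^2dz^2}\le\pi_0.$$
Next, $\|t_{12}\|^2$ has the law of $2\|t\|^2$. Apply (A.4) with $x=(1+2\sigma)z/2$ and $x'=(1+3\sigma)z/2$, and then (A.6):
$$\mu(r)\ge c\,e^{-dH(x')/2}\ge c\,e^{-(1+3\sigma)^8J}\ge c\,e^{-(1+\tau)J}.\qquad∎$$

## 6 Proof of Theorem 6

In both constructions the bad edges are *reversed*, meaning $\gamma_{ij}=-\gamma_{ij}^*$. The constants are chosen in the order $C_3$, $Z$, $h_0$.

Suppose that a solution $\hat y$ equals $(\lambda t_i+\xi)_i$, with $\lambda>0$, outside a set $W$ of size less than $ne^{-h}$. We will find a direction in which $F$ decreases. For an edge not meeting $W$, the derivative of $f_{ij}$ at $\lambda t_{ij}$ in direction $v$ is
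$$\begin{cases}\|P_{ij}v\|&\text{if the edge is good and }\lambda\|t_{ij}\|>1,\\-\langle\gamma_{ij}^*,v\rangle&\text{if the edge is good and }\lambda\|t_{ij}\|<1,\\\langle\gamma_{ij}^*,v\rangle&\text{if the edge is reversed.}\end{cases}\tag{7}$$
For every edge the derivative is at most $\|v\|$.

We need two facts about $W$. By (S3), the $m$-th largest $\omega_i$ is at most $C_1\sqrt{\log(en/m)}$. Hence $\sum_i\omega_i^2\le Cn$ and $\sum_{ij\in E}\|t_{ij}\|^2\le CnD$. The degree bound and Cauchy–Schwarz now give:

- **(W1)** The edges meeting $W$ have total length at most $CnDe^{-h/2}$.
- **(W2)** For $x>0$, at most $(1+C_1/x)ne^{-h}$ vertices lie in $W$ or have more than $xD$ neighbors in $W$.

Also $\mu(2)\ge c$, since $\Pr(0.1<\|t\|\le\sqrt2)\ge0.2$ by (A.2) and Markov's inequality. Thus $S(2)\ge cnD$ w.h.p. by Lemma A.2.

### 6.1 Proof of part (a)

Let $L=\sqrt{h/d}\ge\sqrt Z$ and $X=\{i:\|t_i\|\ge L\}$. A single coordinate of $t_i^*$ shows that $\Pr(i\in X)\ge2e^{-2h/3}$. Hence $|X|\ge ne^{-2h/3}$ w.h.p.

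Call $j$ *central* if $\|t_j\|\le L/2$. By Lemma A.1, every vertex has at most $D/L$ noncentral neighbors. Let $k=\lceil(2C_1+8)D/L\rceil$, which is at most $C_3D/L$ because $D/L\to\infty$. For large $Z$, every vertex has at least $k$ central neighbors. From each $i\in X$, reverse $k$ edges to central neighbors. A central vertex receives at most $D/L$ of these edges, so all bad degrees are at most $k$.

If $\lambda<1/2$, then by (4) and (W1) the derivative of $F$ at $\hat y$ in direction $(t_i)_i$ is at most
$$-S(2)+2C_1nk+CnDe^{-h/2}.\tag{8}$$
This is negative for large $Z$ and $h_0$. Hence $\lambda\ge1/2$.

Since $L\le\sqrt h$, (W2) provides $i\in X\setminus W$ with at most $D/L$ neighbors in $W$. Put $v=t_i/\|t_i\|$. For a central neighbor $j$,
$$\lambda\|t_{ij}\|>1,\qquad\|P_{ij}v\|=\|P_{ij}t_j\|/\|t_i\|\le\|t_j\|/L,\qquad\langle\gamma_{ij}^*,v\rangle\ge1/2.$$
Move $\hat y_i$ alone in direction $-v$. By (7) and (S1), the derivative of $F$ is at most
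$$C_1D/L+2D/L-\tfrac12(k-D/L)<0,$$
a contradiction. ∎

### 6.2 Proof of part (b)

Take $h_0\ge Z$, so that $dz^2\ge Z/4$ and $J\ge Z/64$ by (A.7). Let $r^2=2-(1-2\sigma)z$. By (A.3), (A.4) and (A.6),
$$c\,e^{-J}\le\mu(r)\le2e^{-(1-2\sigma)^8J}\le2e^{-(1-\tau)J}.$$
Lemma A.2 gives $S(r)\le4nDe^{-(1-\tau)J}$ w.h.p.

Let $k=\lceil C_3De^{-(1-\tau)J}\rceil$ and $\varepsilon=c_1\sqrt\sigma/20$. For large $Z$ we have $k\le\varepsilon D$. Partition $E$ greedily into $\lfloor2C_1D\rfloor$ matchings, some possibly empty. Reverse the $k$ matchings of largest total length. The reversed edges have total length at least $kS(2)/(2C_1D)\ge cnk$.

If $\lambda r\ge1$, the derivative of $F$ at $\hat y$ in direction $(-t_i)_i$ is at most
$$S(r)-cnk+CnDe^{-h/2}.$$
Since $J\le h/4$, this is negative once $C_3$ is large. Hence $\lambda r<1$.

Now consider the cameras of small norm,
$$X=\{i:\ 1-(1-\sigma/2)z\le\|t_i\|^2\le1-(1-\sigma)z\}.$$
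By (A.4) and (A.5), $\Pr(i\in X)\ge ce^{-(1-\sigma/2)^2h}$. Thus $|X|\ge ne^{-(1-\sigma/2)h}$ w.h.p. Every $i\in X$ has $\sigma/2\le\|t_i\|^2\le1$.

For $i\in X$ put $v=t_i/\|t_i\|$. Call $j$ *regular* for $i$ if $\|t_{ij}\|\le r$ and $\langle t_j,v\rangle\le\|t_i\|/2$. In that case
$$\langle\gamma_{ij}^*,v\rangle\ge\frac{\|t_i\|}{2\sqrt2}\ge\frac{\sqrt\sigma}4.$$
Given $t_i$, the mean of $\|t_{ij}\|^2$ is at most $r^2-\sigma z$. By Chebyshev's inequality, $j$ fails to be regular with probability at most $6/(\sigma^2dz^2)+8/(\sigma d)$. For large $Z$, Lemma A.1 shows that every $i\in X$ has at most $\varepsilon D$ irregular neighbors.

For large $h_0$, (W2) provides $i\in X\setminus W$ with at most $\varepsilon D$ neighbors in $W$. All but $3\varepsilon D$ of its edges are good and lead to regular neighbors outside $W$. Because $\lambda r<1$, these edges fall under the second case of (7). Moving $\hat y_i$ alone in direction $v$ therefore gives derivative at most
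$$-(c_1-3\varepsilon)D\sqrt\sigma/4+3\varepsilon D<0,$$
a contradiction. ∎

## 7 Proof of Theorem 2

Here $d$ is fixed. Put $K=\kappa_\beta D/\sqrt\ell$ and $X=\{i:\|t_i^*\|\ge\ell^{0.4}\}$. Call $j$ *far* if $\|t_j^*\|>\ell^{0.35}$, and let $N'(i)$ consist of the neighbors of $i$ that are not far.

By Lemma A.1, each vertex has $O(D\ell^{-0.525})$ far neighbors. This is $o(K)$, and by (S3) it is $o(\min_jw_j)$. For $i\in X$ and $j\in N'(i)$, uniformly,
$$\|t_{ij}^*\|=(1+o(1))\|t_i^*\|,\qquad\gamma_{ij}^*=t_i/\|t_i\|+o(1).\tag{9}$$
For unit $v$ we also have
$$\|P_{ij}v\|=\|P_{v^\perp}t_{ij}^*\|/\|t_{ij}^*\|.\tag{10}$$

### 7.1 Proof of part (i)

**Lemma 7.1.** *W.h.p., $\sum_{j\in N'(i)}\|P_{ij}v\|\ge(1-\tau/3)K$ for all $i\in X$ and all unit vectors $v$.*

*Proof.* Fix $i$ and $v$, and let $Y=\sum_{j\in N'(i)}\|P_{v^\perp}t_{ij}^*\|$. Given $t_i^*$, the variable $\|P_{v^\perp}t_{ij}^*\|$ stochastically dominates $R$ by Anderson's inequality [1]. Moreover, $j$ is far with probability $o(1)$. So for fixed $\theta\ge0$,
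$$\mathbb E[e^{-\theta Y}\mid t_i^*]\le\exp\big(-D(1-\mathbb Ee^{-\theta R}-o(1))\big).$$
For fixed $s>0$, it follows uniformly in $v$ and $t_i^*$ that
$$\Pr(Y\le sD\mid t_i^*)\le\min\{1,\ e^{-(\Lambda(s)-o(1))D}\}.\tag{11}$$

Let $\zeta=1-\tau/4$ and $s(x)=\zeta\kappa_\beta\sqrt{2x}$. The pair $(s(x),\zeta^{3/2}x)$ has ratio below $\kappa_\beta$, so it violates the constraint defining $\kappa_\beta$. Hence
$$\zeta x+a\Lambda(s(x))>1+\beta\quad\text{for all }x>0.\tag{12}$$
Choose $x_0>0$ so small that $a\Lambda(s(x_0))>1+\beta$. Put $x_m=\zeta^{-m}x_0$, stopping once $x_m>2+\beta$.

The variable $\rho=\|t_i^*\|^2/(2\ell)$ satisfies $\Pr(\rho\ge x)=n^{-x+o(1)}$. Split according to whether $\rho\le x_0$, $\rho\in(\zeta x_m,x_m]$ for some $m\ge1$, or $\rho$ exceeds the last grid point. In the first two cases apply (11) with $s(x_0)$ and $s(x_m)$ respectively. By (12), for some $c>0$,
$$\Pr\big(Y\le s(\rho)D\big)\le n^{-1-\beta-c}.$$
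Here $s(\rho)D=\zeta K\|t_i^*\|$.

Take a union bound over $i$ and a $1/\ell$-net of the unit sphere, which has $n^{o(1)}$ points. By (9) and (10), the sum in the lemma is at least $(1-o(1))\zeta K$ on the net. Passing to an arbitrary $v$ costs at most $C_1D/\ell=o(K)$. ∎

Let $k=(1-\tau)K$ and $V=[n]$. Apply Theorem 5 with $h=\ell$ and a small $\varepsilon$. Then $J$ is bounded and $z\to1$, so its norm restriction is vacuous. Condition (D1) holds because $S(r)\ge cnD$ and $k=o(D)$.

For (D2), fix $i\in X$ and a unit $v$. By (9), the terms of the sum in Lemma 7.1 differ from each other by $o(1)$. Deleting at most $k=o(|N'(i)|)$ of them therefore removes an $o(1)$ fraction of the sum, plus $o(k)$. The good edges thus contribute at least $(1-\tau/2)K$, and all of them are longer than $r$.

Take $u\ne0$ as in Theorem 4, and put
$$\Gamma=\sum_{ij\in E_{gl}}\|P_{ij}u_{ij}\|,\qquad T=\sum_{i\in X}\|u_i\|.$$
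Use $\|P_{ij}u_{ij}\|\ge\|P_{ij}u_i\|-\|u_j\|$ on the good edges with $i\in X$ and $j\in N'(i)$. Each $j$ occurs $o(w_j)$ times, so
$$\Gamma\ge(1-\tau/2)KT-\varepsilon\|u\|_w.$$
Outside $X$ we have $k=o(w_i)$, so
$$Q(u)\le(1-\tau)KT+2\varepsilon\|u\|_w.$$
Suppose $\Gamma\le Q(u)$. Then $0<\|u\|_w\le C_2\mathcal E(u)\le2C_2Q(u)$. The last two displays give
$$(1-\tau/2)(1-4\varepsilon C_2)\le(1-\tau)(1+2\varepsilon C_2),$$
which is false for small $\varepsilon$. Thus (D2) holds, and Theorem 3 applies. ∎

### 7.2 Proof of part (ii)

Let $\beta=0$. Choose $s,x>0$ with $x+a\Lambda(s)<1$ and $s/\sqrt{2x}<(1+\tau/2)\kappa_0$. If $a=\infty$, we may take $s>\mathbb ER$. Let $I_i$ be the event that
$$\|t_i^*\|\ge\sqrt{2x\ell},\qquad Y_i:=\sum_{j\in N(i)}\|P_{t_i^\perp}t_j^*\|<sD,\qquad|N(i)|\le C_1D.$$
The pair $(Y_i,|N(i)|)$ is independent of $t_i^*$, and $Y_i$ is a sum of a binomial number of independent copies of $R$. We claim that w.h.p. some $I_i$ occurs.

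Suppose $a=\infty$. The number of vertices meeting the first requirement is binomial with mean $n^{1-x+o(1)}$. Each of them meets the other two with probability $1-o(1)$, by Chebyshev's inequality. Markov's inequality, applied to the number that do not, proves the claim.

Suppose $a<\infty$. Then $D^{-1}\log\mathbb Ee^{\theta Y_i}\to\mathbb Ee^{\theta R}-1$, a finite differentiable function of $\theta\in\mathbb R$. The Gärtner–Ellis theorem [3, Theorem 2.3.6] gives $\Pr(Y_i<sD)\ge e^{-(\Lambda(s)+o(1))D}$. Also $\Pr(|N(i)|>C_1D)\le n^{-2}$ by Appendix B. The number $N$ of events $I_i$ that occur therefore has $\mathbb EN\ge n^c$.

Conditioning on the two neighborhoods shows that
$$\Pr(I_i,\ I_j,\ \text{and } i,j\text{ are at graph distance}>2)\le\Pr(I_i)^2/(1-p).$$
Given $I_i$, the expected number of vertices within distance 2 of $i$ is at most $CD^2$. Hence
$$\mathbb EN^2\le(\mathbb EN)^2/(1-p)+CD^2\,\mathbb EN=(1+o(1))(\mathbb EN)^2,$$
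and the claim follows.

Take $i$ for which $I_i$ occurs, and reverse $k=\lfloor(1+\tau)K\rfloor$ edges from $i$ to $N'(i)$. Suppose a solution is exact. The argument for (8), with $W$ empty, gives $\lambda\ge1/2$. Move camera $i$ in direction $-t_i/\|t_i\|$. By (7), (9) and (10), the derivative of $F$ is at most
$$(1+o(1))\frac{sD}{\sqrt{2x\ell}}+o(K)-(1-o(1))k<0,$$
a contradiction. ∎

## Appendix A. Probabilistic Estimates

Let $t\sim N(0,I_d/d)$ with $d\ge2$, and set $H=\infty$ on $[1,\infty)$. For $s,x\ge0$,
$$\Pr(\|t\|\ge1+s)\le e^{-ds^2/2},\tag{A.1}$$
$$\Pr(\operatorname{dist}(t,\mathcal L)\le s)\le3s\quad\text{for every line }\mathcal L,\tag{A.2}$$
$$\Pr(\|t\|^2\le1-x)\le e^{-dH(x)/2},\tag{A.3}$$
$$\Pr(1-x'\le\|t\|^2\le1-x)\ge c\,e^{-dH(x')/2}\quad\text{if }x+d^{-1/2}\le x'<1.\tag{A.4}$$
Here (A.1) is Gaussian concentration and (A.3) is the chi-square Chernoff bound. For (A.2), Anderson's inequality reduces to a line through the origin. The Chernoff bound then gives $(2es^2)^{(d-1)/2}\le3s$ for $s\le1/3$. For (A.4), Stirling's formula shows that the density of $\|t\|^2$ at $1-y$ is at least $c\sqrt d\,e^{-dH(y)/2}$ for $y\in[0,1)$.

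From $H(x)=\sum_{m\ge2}x^m/m$ and $xH'(x)/H(x)\le2/(1-x)$ we get, for $\theta\ge1$,
$$H(\theta x)\ge\theta^2H(x),\tag{A.5}$$
$$H(\theta x)\le\theta^8H(x)\quad\text{if }\theta x\le3/4.\tag{A.6}$$
Since $x^2/2\le H(x)\le x^2$ on $[0,1/2]$, the quantities in (3) satisfy
$$dz^2\ge\min\{d/4,\,2h\},\qquad dz^2/16\le J\le\min\{h/4,\,d\}.\tag{A.7}$$
Finally, a binomial variable $B$ satisfies, for all $m>0$,
$$\Pr(B\ge m)\le(e\,\mathbb EB/m)^m.\tag{A.8}$$

**Lemma A.1.** *For every $\varepsilon>0$ there is $M$ with the following property. For any deterministic measurable family of sets $\Omega(y)\subseteq\mathbb R^d$, w.h.p. every $i$ with $\Pr_t(t\in\Omega(t_i))\le e^{-M\omega_i}$ has at most $\varepsilon w_i$ neighbors located in $\Omega(t_i)$.*

*Moreover, for any deterministic $L$ above a suitable constant, w.h.p. every vertex has at most $DL^{-3/2}$ neighbors $j$ with $\|t_j\|>L$.*

*Proof.* Condition on $t_i$ and use (A.8). For the second claim, (A.1) gives $\Pr(\|t\|>L)\le e^{-L^2/4}$. The two failure probabilities at $i$ are at most
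$$(e\omega_ie^{-M\omega_i}/\varepsilon)^{\varepsilon D/\omega_i}\le e^{-M\varepsilon D/2},\qquad(eL^{3/2}e^{-L^2/4})^{DL^{-3/2}}\le e^{-D\sqrt L/8}.$$
For large $M$ and $L$, both are below $n^{-2-\beta}$. ∎

**Lemma A.2.** *If $r\le2$ and $\mu(r)\ge n^{-2/3}$, then w.h.p. $nD\mu(r)/10\le S(r)\le2nD\mu(r)$.*

*Proof.* The kernel $\|t_{ij}\|\mathbf 1_{\{\|t_{ij}\|\le r\}}$ takes values in $[0,2]$. Its average over all pairs is an average of means of $\lfloor n/2\rfloor$ independent terms. By Jensen's inequality it obeys the Chernoff bounds for such a mean [6, Section 5]. It is therefore within a factor 2 of $\mu(r)$, except with probability $2e^{-cn\mu(r)}$. Conditionally on the locations, a second Chernoff bound places $S(r)$ within a factor 2 of its conditional mean, with a failure probability of the same form. ∎

## Appendix B. The Stiffness Condition under the HLV Model

We check that each property holds w.h.p., decreasing $c_1$ and increasing $C_1$ as needed.

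**(S1).** For $\theta>0$,
$$\Pr(|N(i)|\le c_1D)\le\exp\big(\theta c_1D-(n-1)p(1-e^{-\theta})\big).$$
Taking $\theta$ large and then $c_1$ small makes this $o(n^{-1-\beta})$. Next, (A.1) gives $\mathbb Ee^{\omega_j}\le C$, so $\mathbb E\exp(\sum_{j\in N(i)}\omega_j)\le e^{CD}$. For large $C_1$, the upper bound thus fails at $i$ with probability at most $n^{-2-\beta}$.

**(S2).** Lei and Rinaldo [7, Theorem 5.2] show that if $np\ge\log n$, then for every $b>0$ there is $C$ such that $\|A-\mathbb EA\|\le C\sqrt{np}$ with probability at least $1-n^{-b}$. Since $\mathbb EA=p\mathbf 1\mathbf 1^T-pI$, this gives the spectral bound.

For $m\le n/D^2$ we have $mD/n\le\sqrt{m/n}$. By (A.8), the probability that some $m$-set spans $C_1m$ or more edges is at most
$$\big[(en/m)(mD/n)^{C_1}\big]^m\le(m/n)^{m(C_1/2-2)}\le n^{2-C_1/2}.$$
Now sum over $m$.

**(S3).** For $|T|=m$, the sum $\sum_{i\in T}\omega_i$ has mean at most $2m$ and is a $\sqrt m$-Lipschitz function of standard Gaussians. The bound therefore fails for $T$ with probability at most $(en/m)^{-m(C_1-2)^2/2}$. A union bound suffices, since there are at most $(en/m)^m$ such sets and $(en/m)^m\ge n$.

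**(S4).** For unit vectors, $\sin\angle(x,y)=\|xx^T-yy^T\|$, so the sine obeys the triangle inequality. Hence for unit $v$,
$$\|P_{ij}v\|+\|P_{ij'}v\|\ge\sin\angle(t_{ij},t_{ij'})\ge\frac{\operatorname{dist}(t_{j'},\operatorname{line}(t_i,t_j))}{\omega_i\omega_{j'}}.\tag{B.1}$$
Condition on $t_i$ and on a graph with minimum degree at least $cD$. Form $m\ge cD/3$ disjoint pairs of neighbors of $i$. By (A.2) and Markov's inequality, the right side of (B.1) is below $s^2/\omega_i$ with probability at most $5s$, independently across pairs. This happens for at least half of the pairs with probability at most $(20s)^{m/2}$, which is below $n^{-2-\beta}$ for a small constant $s$. Otherwise, summing (B.1) proves (S4) at $i$ for all $v$ at once.

**(S5).** Form $\lfloor n/3\rfloor$ disjoint triples $(i,j,j')$. Call a triple *wide* if each of $t_j,t_{j'}$ is farther than $1/24$ from the line through the other two points. By (A.2), this has probability at least $3/4$. So w.h.p. at least $n/6$ triples are wide, and every $U$ with $|U|\ge0.9n$ contains at least $n/15$ of them.

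For a wide triple and unit $v$, the first inequality in (B.1) gives
$$\|P_{v^\perp}t_{ij}\|+\|P_{v^\perp}t_{ij'}\|\ge\min\{\|t_{ij}\|,\|t_{ij'}\|\}\sin\angle(t_{ij},t_{ij'})\ge1/24.$$
Thus every line is at distance at least $1/96$ from one of the three points. Since $\operatorname{tr}\Sigma_U-\|\Sigma_U\|$ is the least mean squared distance of $(t_i)_{i\in U}$ from a line, (S5) follows. ∎
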